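# NEWTON'S METHOD FOR DISTANCE GEOMETRY: ONE EXTRA DIMENSION SUFFICES ON COMPLETE GRAPHS AND ON GOOD EXPANDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system of equations that prescribes squared distances between $n$ points of $\mathbf R^\ell$, with the unknown points taken in $\mathbf R^k$, $k\ge \ell+1$. When all the distances are given, we prove that every second-order critical point of the residue function is a zero. This proves the conjecture that one extra dimension removes the spurious local minima of the squared stress. Our main theorem gives the same conclusion, with stability under small errors, for sufficiently good expander graphs in which the neighbors of each point are uniformly far from lying in a hyperplane. In particular it holds with high probability for $O(n\log n)$ random distances, when $k$ is fixed and the configuration has bounded aspect ratio. On these graphs and for exact data, a regularized Newton method started at any configuration in the unit ball provides, in polynomially many steps, a point from which the Moore–Penrose Newton iteration converges quadratically.

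*Subject Classification:* 65H10, 90C26, 51K05.

*Key words:* Newton's method, distance geometry, least-square solution, expander graph.

## 1. Introduction.

Let $f$ be an analytic map between Euclidean spaces. Newton's operator

$$N_f(x)=x-Df(x)^\dagger f(x)$$

is defined with the Moore–Penrose inverse. Its fixed points are the critical points of the residue function $F=\|f\|^2$, called least-square solutions. Dedieu and Kim analyzed this iteration for derivatives of constant rank, using the invariants

$$\gamma_1(f,x)=\sup_{j\ge2}\Big(\|Df(x)^\dagger\|\,\Big\|\frac{D^jf(x)}{j!}\Big\|\Big)^{\frac1{j-1}},\qquad K(Df(x))=\|Df(x)\|\,\|Df(x)^\dagger\|.$$

We use the following form of [6, Theorem 5].

**Theorem 1.** (Dedieu–Kim) *Suppose that $\operatorname{Rank}Df\le r$ everywhere, and that on $V=f^{-1}(0)\neq\emptyset$ the rank is $r$, $\gamma_1\le\gamma$ and $K(Df)\le K$. There is $R>0$, depending only on $\gamma$ and $K$, such that $\operatorname{dist}(x,V)\le R$ implies*

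$$\operatorname{dist}(N_f^j(x),V)\le \left(\tfrac12\right)^{2^j-1}\operatorname{dist}(x,V)\qquad(j\ge0).$$

Their first example is the determination of a molecule from interatomic distances. Let $S$ be the edge set of a graph on $\{1,\dots,n\}$, and let real numbers $d_{ij}=d_{ji}$ be given for $ij\in S$. For a configuration of atoms $x=(x_1,\dots,x_n)\in(\mathbf R^k)^n$ put

$$e_{ij}=\|x_i-x_j\|^2-d_{ij},\qquad f_k(x)=(e_{ij})_{ij\in S},\qquad F(x)=\sum_{ij\in S}e_{ij}^2 .$$

The data are *exact* when $d_{ij}=\|z_i-z_j\|^2$ for a configuration $z$ in $\mathbf R^\ell$.

Theorem 1 needs a starting point close to a zero. A descent method may fail to supply one, because it may stop at a least-square solution with positive residue. We call a least-square solution *stable* when $D^2F(x)\succeq0$. Every local minimum is stable. Our question is: when is every stable least-square solution a zero?

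The function $F$ is the squared stress of Takane, Young and de Leeuw [15]. For the complete graph the question goes back to Malone and Trosset [10]. For $k=\ell$ there are spurious local minima, as shown by Song et al. [14] and by Criscitiello, McRae, Rebjock and Boumal [5]. Letting the atoms move in a larger space is an old heuristic in molecular computation; see Crippen [3]. It is justified in [5], for the complete graph, when $k$ is of order $\sqrt{\ell n}$, or of order $\ell\log n$ for Gaussian configurations. The best previous result known to us is the following.

**Theorem 2.** (Criscitiello [4]) *For the complete graph, exact data and $k\ge2(\ell+1)$, every stable least-square solution is a zero.*

It has been conjectured that $k\ge\ell+1$ is enough; see [4], [5]. We prove this, in a form which allows arbitrary data. When all the $d_{ij}$ are given, put $d_{ii}=0$, $P=I-\frac1n\mathbf 1\mathbf 1^T$ and $\Gamma=-\frac12P(d_{ij})P$. For exact data, $\Gamma$ is the Gram matrix of the centered configuration.

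**Theorem 3.** *Let the graph be complete and let the $d_{ij}$ be arbitrary real numbers. Suppose that $\Gamma$ has at most $\ell$ positive eigenvalues and that $k\ge\ell+1$. Then every stable least-square solution in $(\mathbf R^k)^n$ minimizes $F$ among configurations of all dimensions, and any two of them are congruent. In particular, for exact data they are all congruent to $z$.*

Complete exact data can also be solved by diagonalizing $\Gamma$. The case that matters most is that of incomplete data, which is NP-hard for general graphs (Saxe [12]). For random graphs, Tasissa and Lai [16] prove recovery by semidefinite programming. Ge, Lee and Ma [8] exclude spurious minima in the related problem of matrix completion, after adding a penalty term. For $F$ itself, we know of no earlier theorem excluding spurious minima on sparse random graphs in a dimension independent of $n$.

Let $z_1,\dots,z_n\in\mathbf R^\ell$ satisfy $\sum z_i=0$ and $\|z_i\|\le1$, and put $\hat z_i=(1,z_i)$. Let $W$ be the adjacency matrix divided by a number $m>0$, which plays the role of the typical degree. We consider two conditions:

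**(a)** $\ \|W-\frac1n\mathbf 1\mathbf 1^T\|\le\theta$;

**(b)** for every $i$, $\ \sum_jW_{ij}\le2\ $ and $\ \sum_jW_{ij}\hat z_j\hat z_j^T\succeq\kappa I$.

The first is spectral expansion. The second bounds the degrees and says that the neighbors of an atom are not concentrated near a hyperplane.

We say that $x$ is *$\varepsilon$-stable* when

$$\|\nabla_{x_i}F(x)\|\le4m\varepsilon^{3/2}\ \text{ for all } i,\qquad D^2F(x)\succeq-4m\varepsilon I .$$

We regard $\mathbf R^\ell$ as a subspace of $\mathbf R^k$, with orthogonal projection $\pi$. Here is our main result.

**Theorem 4.** *For every $k\ge2$ and $0<\kappa\le1$ there are $\theta>0$ and $C$ with the following property. Let $1\le\ell<k$, let $n$ be arbitrary, and suppose that* (a) *and* (b) *hold.*

1. *For exact data, every stable least-square solution in $(\mathbf R^k)^n$ is congruent to $z$.*
2. *More generally, let $0\le\varepsilon\le\theta$ and $\big|d_{ij}-\|z_i-z_j\|^2\big|\le\varepsilon$ for $ij\in S$. Every $\varepsilon$-stable $x\in(\mathbf R^k)^n$ satisfies, after an isometry of $\mathbf R^k$,*

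$$\frac1n\sum_i\left(\|\pi x_i-z_i\|^2+\|x_i-z_i\|^4\right)\le C\varepsilon^2 .$$

The degrees are not required to grow with $n$, and no bound is assumed on $x$. For random graphs we obtain the following.

**Theorem 5.** *For every $k\ge2$ and $0<\lambda\le1$ there is $C$ with the following property. Let $1\le\ell<k$, and let $z$ be a centered configuration in the unit ball of $\mathbf R^\ell$ with $\frac1n\sum z_iz_i^T\succeq\lambda I$. Put each pair in $S$ independently with probability $p\ge C(\log n)/n$. With probability at least $1-e^{-np/C}$, the hypotheses of Theorem 4 hold with $m=np$ and $\kappa=\lambda/2$.*

Thus a three-dimensional configuration of bounded aspect ratio, observed through $O(n\log n)$ exact random distances, has with high probability no spurious local minimum in $\mathbf R^4$.

We can now supply the starting point for Theorem 1. The regularized Newton step of Nesterov and Polyak [11] replaces $x$ by $x+v$, where $v$ minimizes

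$$DF(x)v+\tfrac12D^2F(x)(v,v)+\tfrac M6\|v\|^3 .$$

**Theorem 6.** *Assume the hypotheses of Theorem 4, with exact data. There are $c,C>0$, depending only on $k$ and $\kappa$, such that:*

1. *From any configuration in the unit ball of $\mathbf R^k$, the regularized Newton method with $M=420\,m\sqrt n$ reaches a $(c/n)$-stable configuration $x$ in at most $Cn^5$ steps.*
2. *The set $V=f_\ell^{-1}(0)$ consists of the configurations congruent to $z$. Center any $(c/n)$-stable $x$, and let $\tilde x\in(\mathbf R^\ell)^n$ be its coordinates along its $\ell$ leading principal axes. Then*

$$\operatorname{dist}(N_{f_\ell}^j(\tilde x),V)\le\left(\tfrac12\right)^{2^j-1}\operatorname{dist}(\tilde x,V)\qquad(j\ge0).$$

We end this section with the limits of these statements.

The condition $k>\ell$ cannot be dropped. The following example is of the reflection type used in [5]. Choose $\ell$ points affinely spanning a hyperplane of $\mathbf R^\ell$, and place many atoms at each. Add two atoms $z_1,z_2$ which are mirror images at distance $1$ from the hyperplane. Take the complete graph, and obtain $x$ from $z$ by moving $z_2$ onto $z_1$. The only nonzero residual is $e_{12}=-4$, the gradient vanishes, and

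$$\tfrac14D^2F(x)(v,v)\ge\sum_{j\ge3}\langle x_1-x_j,v_1-v_2\rangle^2-4\|v_1-v_2\|^2\ge0 .$$

Replacing every atom by the same large number of copies preserves stability, since the new Hessian splits into multiples of the old Hessian and of its diagonal blocks. After normalization, (a) and (b) then hold with $\kappa$ fixed and $\theta$ arbitrarily small.

The order $(\log n)/n$ in Theorem 5 is optimal, because sparser random graphs have isolated vertices. The number $\theta$ comes from a compactness argument, and we give no value for it. Graphs which join only nearby atoms are generally not expanders and are not covered.

## 2. Proofs.

Differentiation gives

$$\nabla_{x_i}F=4\sum_{j:\,ij\in S}e_{ij}(x_i-x_j),\qquad D^2F(v,v)=4\sum_{ij\in S}\langle h_{ij}(v_i-v_j),v_i-v_j\rangle,\tag{1}$$

where $h_{ij}=e_{ij}I+2(x_i-x_j)(x_i-x_j)^T$.

We first treat a version of the complete graph in which the atoms are distributed according to a probability measure. It gives Theorem 3 and also describes limits of expanders. We then show that errors on an expander cannot concentrate on a few atoms, which allows us to pass from the limit to an exact statement.

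In Lemmas 1–3, $\nu$ is a probability measure on pairs $p=(x,z)\in\mathbf R^k\times\mathbf R^s$, with support $\Sigma$. We write $\mathbb E$ and $\mathbb E'$ for integration in $p$ and in $p'=(x',z')$. We assume that $z$ is bounded on $\Sigma$, that $\mathbb E\|x\|^4<\infty$, and that $\mathbb Ex=0$, $\mathbb Ez=0$. Let $q$ be a quadratic form on $\mathbf R^s$ with at most $\ell<k$ positive eigenvalues. Put

$$e(p,p')=\|x-x'\|^2-q(z-z'),\qquad h(p,p')=e(p,p')I+2(x-x')(x-x')^T,$$

$$A=\mathbb E\,xx^T,\qquad\beta(p)=-\tfrac12\mathbb E'e(p,p'),\qquad H(p)=\mathbb E'h(p,p')=2\left(A-\beta(p)I+xx^T\right).$$

Note that $h(p,p)=0$. We suppose that $\nu$ is stable, in the sense that

$$\mathbb E'\big[e(p,p')(x-x')\big]=0\qquad(p\in\Sigma),\tag{2}$$

and that for every bounded continuous $\mathbf R^k$-valued function $v$, with $v'=v(p')$,

$$Q(v):=\tfrac12\mathbb E\mathbb E'\langle h(v-v'),v-v'\rangle=\mathbb E\langle Hv,v\rangle-\mathbb E\mathbb E'\langle hv,v'\rangle\ge0.\tag{3}$$

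On $\Sigma$ we have $\beta(p)=-\frac12\|x\|^2+O(1)$. Hence $\beta$ attains its maximum over $\Sigma$ at some $p_0=(x_0,z_0)$. Put $b=\beta(p_0)$.

**Lemma 1.** *We have $H(p)\succeq0$ for all $p\in\Sigma$. Consequently $A$ has at most one eigenvalue less than $b$, counted with multiplicity.*

**Proof.** Take $v=\chi u$, where $u\in\mathbf R^k$ and $\chi\ge0$ is continuous, positive at $p$ and supported in a small ball about $p$. As the ball shrinks,

$$0\le Q(v)=\big(\langle H(p)u,u\rangle+o(1)\big)\mathbb E\chi^2+o(1)(\mathbb E\chi)^2 .$$

Since $0<(\mathbb E\chi)^2\le\mathbb E\chi^2$, the first assertion follows. The second follows from $A-bI+x_0x_0^T\succeq0$. □

The main identity comes from applying Schoenberg's relation between distances and inner products [13] to a signed measure with a point mass at $p_0$.

**Lemma 2.** *Suppose that $A$ is invertible. For $(t,u)\in\mathbf R\times\mathbf R^k$ put*

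$$\psi(x)=t+\langle A^{-1}(tx_0+u),x\rangle,\qquad\zeta(t,u)=tz_0-\mathbb E[\psi(x)z].$$

*Then $\zeta$ is linear and*

$$q(\zeta(t,u))=\langle(I-bA^{-1})u,u\rangle+bt^2\big(1+\langle A^{-1}x_0,x_0\rangle\big)+\mathbb E\big[(b-\beta)\psi^2\big].\tag{4}$$

**Proof.** The signed measure $\sigma=t\delta_{p_0}-\psi\nu$ has total mass zero, and $\int x\,d\sigma=-u$, $\int z\,d\sigma=\zeta$. Expanding the squares in $e$ gives

$$\iint e\,d\sigma\,d\sigma=2q(\zeta)-2\|u\|^2 .$$

Since $\psi$ is affine, (2) gives $\mathbb E'[e(p,p')\psi(x')]=-2\beta(p)\psi(x)$ on $\Sigma$. As $e(p_0,p_0)=0$, the same double integral equals $4tb\,\psi(x_0)-2\mathbb E[\beta\psi^2]$. Thus

$$q(\zeta)=\|u\|^2+b\big(2t\psi(x_0)-\mathbb E\psi^2\big)+\mathbb E[(b-\beta)\psi^2].$$

Finally $\mathbb E\psi^2=t^2+\langle A^{-1}(tx_0+u),tx_0+u\rangle$, so that

$$2t\psi(x_0)-\mathbb E\psi^2=t^2+t^2\langle A^{-1}x_0,x_0\rangle-\langle A^{-1}u,u\rangle.\qquad\square$$

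**Lemma 3.** *The matrix $A$ is singular.*

**Proof.** Suppose that it is invertible. If $b\le0$, then (4) gives $q(\zeta(0,u))\ge\|u\|^2$ for all $u\in\mathbf R^k$. This is impossible because $\ell<k$. So $b>0$.

Let $U$ be the sum of the eigenspaces of $A$ with eigenvalue at least $b$. By Lemma 1, $\dim U\ge k-1$. On $\mathbf R\times U$, the three terms on the right of (4) are nonnegative. Consider the subspace of $\mathbf R\times U$ on which $\zeta$ has no component in the positive eigenspaces of $q$. It has codimension at most $k-1$. On it $q(\zeta)\le0$, so all three terms vanish. It therefore has the form $\{0\}\times U_0$, where

$$\dim U_0\ge\dim U-k+2,\qquad Au=bu,\quad(b-\beta(p))\langle u,x\rangle=0\quad(u\in U_0,\ p\in\Sigma).\tag{5}$$

*First case: $\dim U=k-1$.* Choose a unit vector $u\in U_0$ and a unit eigenvector $w$ of $A$ with eigenvalue $\mu<b$. Since $A$ is invertible, some $p\in\Sigma$ has $\langle u,x\rangle\ne0$. By (5), $\beta(p)=b$. The vector $\xi=\langle u,x\rangle w-\langle w,x\rangle u$ is orthogonal to $x$, and

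$$\langle H(p)\xi,\xi\rangle=2(\mu-b)\langle u,x\rangle^2<0.$$

This contradicts Lemma 1.

*Second case: $\dim U=k$.* Then $U_0$ contains a plane $\Pi$. Let $J$ be the orthogonal projection onto $\Pi$ followed by a quarter turn of $\Pi$. Since $Jx\perp x$, (5) gives $H(p)Jx=0$ on $\Sigma$.

Fix $p\in\Sigma$. Take continuous functions $\chi_r\ge0$ with $\mathbb E\chi_r=1$ and supports shrinking to $p$, and put $v_r(p')=\chi_r(p')Jx'$. Then $Hv_r=0$ on $\Sigma$. Also $\mathbb E\mathbb E'\langle hv_r,v_r'\rangle\to0$, because $h(p,p)=0$. For bounded continuous $w$ and real $t$, it follows that

$$0\le\lim Q(w+tv_r)=Q(w)-2t\,\mathbb E'\langle h(p,p')Jx,w(p')\rangle .$$

As $t$ and $w$ are arbitrary, $h(p,p')Jx=0$ for all $p,p'\in\Sigma$. By symmetry, $h(p,p')Jx'=0$ as well.

Since $A$ is invertible, we can choose $p,p'\in\Sigma$ with $Jx$ and $Jx'$ independent. Then $h(p,p')$ vanishes on $\Pi$. Applying it to a nonzero vector of $\Pi$ orthogonal to $x-x'$ gives $e(p,p')=0$. Hence $x-x'\perp\Pi$, that is, $Jx=Jx'$. This is a contradiction. □

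**Proof of Theorem 3.** Write $\Gamma=\sum_a\lambda_au_au_a^T$ with $\lambda_a\neq0$ and orthonormal $u_a\perp\mathbf 1$. Let $z_i^*$ be the vector of $i$-th coordinates of the $u_a$, and let $q$ be the diagonal form with coefficients $\lambda_a$. Then

$$q(z_i^*-z_j^*)=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}=d_{ij}.$$

Let $x$ be a stable least-square solution, translated so that $\sum x_i=0$. By (1), the empirical measure of the pairs $(x_i,z_i^*)$ satisfies (2) and (3). By Lemma 3, all the $x_i$ are orthogonal to some unit vector $u$.

We finish with the standard argument for rank-deficient points [2], [9]. Taking $v_i=a_iu$ in (1) gives $\sum e_{ij}(a_i-a_j)^2\ge0$ for all real $a_i$. Hence $\sum e_{ij}\|x_i'-x_j'\|^2\ge0$ for every configuration $x'$ in any dimension. Also $\sum e_{ij}\|x_i-x_j\|^2=\frac14DF(x)x=0$. Expanding $F(x')$ yields

$$F(x')\ge F(x)+\sum_{i<j}\big(\|x_i'-x_j'\|^2-\|x_i-x_j\|^2\big)^2 .$$

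This proves both minimality and uniqueness. □

We turn to incomplete graphs. In Lemmas 4–8 we assume (a) and (b), and $C$ denotes constants depending only on $\kappa$. For a family $a=(a_i)$ of scalars, vectors or matrices (with the Frobenius norm), and for a scalar array $(G_{ij})$, put

$$\overline a=\frac1n\sum_ia_i,\qquad\|a\|_s=\Big(\frac1n\sum_i\|a_i\|^s\Big)^{1/s},\qquad[G_{ij}]=\frac1n\sum_{i,j}W_{ij}G_{ij}.$$

Applying (a) to each coordinate gives, for any two families $a,a'$,

$$\big|\,[\langle a_i,a'_j\rangle]-\langle\overline a,\overline{a'}\rangle\,\big|\le\theta\|a\|_2\|a'\|_2.\tag{6}$$

**Lemma 4.** *Let $\theta\le\kappa/4$. Let $\alpha_i=(t_i,-2\Delta_i)\in\mathbf R\times\mathbf R^\ell$, where $\overline\Delta=0$ and $B=\overline{z\Delta^T}$ is symmetric. Put $L_{ij}=\langle\alpha_i,\hat z_j\rangle$. Then*

$$[(L_{ij}+L_{ji})^2]\ge\kappa\|\alpha\|_2^2 .$$

**Proof.** By (b), $[L_{ij}^2]\ge\kappa\|\alpha\|_2^2$. With $T_i=\hat z_i\alpha_i^T$ we have $L_{ij}L_{ji}=\operatorname{tr}(T_iT_j)$ and $\|T\|_2^2\le2\|\alpha\|_2^2$. The matrix $\overline T$ is block triangular with diagonal blocks $\overline t$ and $-2B$, so $\operatorname{tr}(\overline T^{\,2})\ge0$. By (6), $[L_{ij}L_{ji}]\ge-2\theta\|\alpha\|_2^2$. The left side is therefore at least $(2\kappa-4\theta)\|\alpha\|_2^2$. □

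Now let the data and $x$ be as in Theorem 4.2, with $\varepsilon\le\theta\le\kappa/4$. Move $x$ by an isometry so as to minimize $\|x-z\|_2$. This preserves $\varepsilon$-stability. Put

$$y_i=x_i-z_i,\qquad\Delta_i=\pi y_i,\qquad\varphi_i=y_i-\Delta_i,\qquad\eta_i=\|\Delta_i\|+\|y_i\|^2 .$$

Our goal is the bound $\|\eta\|_2\le C\varepsilon$. Minimality under translations and rotations shows that $\overline y=0$ and that the $k\times k$ matrix $\overline{zy^T}$ is symmetric. Thus

$$\overline y=0,\qquad\overline{z\varphi^T}=0,\qquad B=\overline{z\Delta^T}\ \text{ is symmetric}.\tag{7}$$

Define $\alpha_i$ and $L_{ij}$ as in Lemma 4, with $t_i=\|y_i\|^2+2\langle z_i,\Delta_i\rangle$. Then

$$L_{ij}=\|y_i\|^2+2\langle\Delta_i,z_i-z_j\rangle,\qquad|L_{ij}|\le4\eta_i,\qquad\tfrac12\eta_i\le\|\alpha_i\|\le4\eta_i.$$

The residual for exact data is

$$\tilde e_{ij}:=\|x_i-x_j\|^2-\|z_i-z_j\|^2=L_{ij}+L_{ji}-2\langle y_i,y_j\rangle,\tag{8}$$

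and $|e_{ij}-\tilde e_{ij}|\le\varepsilon$ on $S$. Put $g_i=\sum_jW_{ij}e_{ij}(x_i-x_j)$. By (1), for every $i$ and every $v\in(\mathbf R^k)^n$,

$$\|g_i\|\le\varepsilon^{3/2},\qquad\sum_jW_{ij}h_{ij}\succeq-\varepsilon I,\tag{9}$$

$$[e_{ij}\langle x_i-x_j,v_i-v_j\rangle]=2\,\overline{\langle g,v\rangle},\qquad[\langle h_{ij}(v_i-v_j),v_i-v_j\rangle]\ge-2\varepsilon\|v\|_2^2.\tag{10}$$

The next lemma bounds the error of an atom by the errors of its neighbors, whatever their size. It uses the extra dimension a second time.

**Lemma 5.** *For every $i$,*

$$\eta_i^2\le C\Big(\sum_jW_{ij}\eta_j^2+\varepsilon^2\Big).$$

**Proof.** Fix $i$ with $\eta_i>0$, and define $\tau\geq 0$ by $\sum_jW_{ij}\eta_j^2+\varepsilon^2=\tau^2\eta_i^2$. We must bound $\tau$ from below, so we may suppose $\tau\le1$.

For a family indexed by $j$, write $\|a\|_{(i)}^2=\sum_jW_{ij}\|a_j\|^2$. By Cauchy–Schwarz,

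$$\|y\|_{(i)}^2\le\sum_jW_{ij}\eta_j\le\sqrt2\,\tau\eta_i .$$

Using $\|y_i\|\le\sqrt{\eta_i}$, (8) and (b), we obtain

$$\|e_{i\cdot}-L_{i\cdot}\|_{(i)}\le C\sqrt\tau\,\eta_i,\qquad\|e_{i\cdot}\|_{(i)}\le C\eta_i,\qquad\|L_{i\cdot}\|_{(i)}^2\ge\tfrac\kappa4\eta_i^2.\tag{11}$$

Let $s=\sum_jW_{ij}e_{ij}$, so that $|s|\le C\eta_i$. The component of $g_i$ orthogonal to $\mathbf R^\ell$ is $s\varphi_i-\sum_jW_{ij}e_{ij}\varphi_j$. Hence

$$|s|\,\|\varphi_i\|\le\|e_{i\cdot}\|_{(i)}\|y\|_{(i)}+\varepsilon^{3/2}\le C\sqrt\tau\,\eta_i^{3/2}.$$

Since $k>\ell$, we can test the second inequality of (9) on a unit vector orthogonal to $\mathbf R^\ell$. This gives

$$-s\le2\sum_jW_{ij}\|\varphi_i-\varphi_j\|^2+\varepsilon\le8\|\varphi_i\|^2+C\tau\eta_i .$$

Multiplying by $s^2$, we get $-s^3\le C\tau\eta_i^3$. Thus

$$s\ge-C\tau^{1/3}\eta_i.\tag{12}$$

Now take $\xi=y_i+\Delta_i$. Then $\|\xi\|\le2\sqrt{\eta_i}$ and $\langle x_i-x_j,\xi\rangle=L_{ij}+\|\Delta_i\|^2-\langle y_j,\xi\rangle$. By (11), (12) and $\|\Delta_i\|^2\le\eta_i$,

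$$\langle g_i,\xi\rangle=\sum_jW_{ij}e_{ij}L_{ij}+s\|\Delta_i\|^2-\sum_jW_{ij}e_{ij}\langle y_j,\xi\rangle\ge\left(\tfrac\kappa4-C\tau^{1/3}\right)\eta_i^2 .$$

By (9), the left side is at most $2\tau^{3/2}\eta_i^2$. Hence $\kappa\le C\tau^{1/3}$. □

**Lemma 6.** *If $\theta$ is small enough in terms of $\kappa$, then*

1. $\|\eta\|_4\le C(\|\eta\|_2+\varepsilon)$,
2. $\|\eta\|_4\le C$ *and* $\|x\|_8\le C$.

**Proof.** Let $a_i=\eta_i^2$. By Lemma 5 and (a),

$$\|a\|_2\le C(\|Wa\|_2+\varepsilon^2)\le C(\overline a+\theta\|a\|_2+\varepsilon^2).$$

When $C\theta\le\frac12$, this proves assertion 1.

We have $d_{ij}\le5$, and $t(t-5)\ge t-9$ for real $t$. So (10) with $v=x$ gives

$$[\|x_i-x_j\|^2]-18\le[e_{ij}\|x_i-x_j\|^2]\le2\|x\|_2 .$$

By (b), the row sums of $W$ are at least $\kappa$. Since $\overline x=0$, (6) gives $[\|x_i-x_j\|^2]\ge2(\kappa-\theta)\|x\|_2^2$. Hence $\|x\|_2\le C$ and $\|\eta\|_1\le C$. By Hölder's inequality,

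$$\|\eta\|_2\le\|\eta\|_1^{1/3}\|\eta\|_4^{2/3}.\tag{13}$$

Together with assertion 1, this gives $\|\eta\|_4\le C(\|\eta\|_4^{2/3}+1)$, so $\|\eta\|_4\le C$. Finally, $\|x_i\|\le1+\sqrt{\eta_i}$. □

**Lemma 7.** *There is $\tau>0$, depending only on $\kappa$, such that $\theta\le\tau$ and $\|\eta\|_2\le\tau$ imply $\|\eta\|_2\le\varepsilon/\tau$.*

**Proof.** Take $\tau\le1$ small enough for Lemma 6 to apply. Put $\rho=\|\eta\|_2\le\tau$, and suppose that $\varepsilon<\tau\rho$. Then $\rho>0$ and $\|\eta\|_4\le C\rho$. By (8) and Lemma 4,

$$[\tilde e_{ij}^{\,2}]\ge\tfrac\kappa4\rho^2-8\,[L_{ij}\langle y_i,y_j\rangle].$$

We have $L_{ij}\langle y_i,y_j\rangle=\langle\alpha_iy_i^T,\hat z_jy_j^T\rangle$, so (6) applies. By (7), the main term is

$$\big\langle\overline{\alpha y^T},\overline{\hat zy^T}\big\rangle=-2\big\langle\overline{\Delta\Delta^T},B\big\rangle,$$

which has modulus at most $2\rho^3$. The error term is at most $C\theta\|\eta\|_3^{3/2}\|\eta\|_1^{1/2}\le C\theta\rho^2$. Therefore

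$$[\tilde e_{ij}^{\,2}]\ge\left(\tfrac\kappa4-C\tau\right)\rho^2.\tag{14}$$

Next take $v=y+\Delta$ in (10). Since $\langle x_i-x_j,v_i-v_j\rangle=\tilde e_{ij}+\|\Delta_i-\Delta_j\|^2$, we get

$$\big[e_{ij}\big(\tilde e_{ij}+\|\Delta_i-\Delta_j\|^2\big)\big]\le4\varepsilon^{3/2}\rho^{1/2}\le4\tau\rho^2 .$$

By (8), $|\tilde e_{ij}|\le5(\eta_i+\eta_j)$, so $[\tilde e_{ij}^{\,2}]$ and $[e_{ij}^2]$ are at most $C\rho^2$. Also $[\|\Delta_i-\Delta_j\|^4]\le C\|\eta\|_4^4\le C\rho^4$. Cauchy–Schwarz now gives

$$[\tilde e_{ij}^{\,2}]\le4\tau\rho^2+C\varepsilon\rho+C\rho^3\le C\tau\rho^2 .$$

For small $\tau$ this contradicts (14). □

**Lemma 8.** *Let $\tau>0$. If $\theta$ is small enough in terms of $k$, $\kappa$ and $\tau$, then $\|\eta\|_2\le\tau$.*

**Proof.** Otherwise there is a sequence of graphs, data and configurations with $\varepsilon\le\theta\to0$ and $\|\eta\|_2>\tau$. We may suppose that $\ell$ is fixed.

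By Lemma 6, the empirical measures of the pairs $p_i=(x_i,z_i)$ have bounded eighth moments. A subsequence converges weakly to a probability measure $\nu$, and the integrals of continuous functions of growth $O(1+\|x\|^4)$ converge too. In particular $\nu$ is centered, has a finite fourth moment, and $\|z\|\le1$ on its support. Take $q(z)=\|z\|^2$.

Let $v$ be bounded and continuous. Each of the kernels

$$e(p,p')\langle x-x',v-v'\rangle,\qquad\langle h(p,p')(v-v'),v-v'\rangle$$

is a finite sum of products $a(p)a'(p')$ of continuous functions of growth $O(1+\|x\|^3)$. These factors have bounded norms $\|\cdot\|_2$ along the sequence. By (6), the average $[\,\cdot\,]$ of each kernel tends to its integral for $\nu\otimes\nu$. Replacing $e(p_i,p_j)=\tilde e_{ij}$ by $e_{ij}$ changes these averages by $O(\varepsilon)$.

We may thus pass to the limit in (10), with $v_i=v(p_i)$. The second relation gives (3). The first gives (2) almost everywhere, hence on the whole support by continuity.

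By Lemma 3, there is a unit vector $u$ with $\langle u,x\rangle=0$ on the support. In (3), take for $v$ the product of $u$ with a coordinate of $z$, and sum over the coordinates. This gives $\mathbb E\mathbb E'[e\|z-z'\|^2]\ge0$. From (2) we have $\mathbb E\mathbb E'[e\|x-x'\|^2]=0$. Subtracting, $\mathbb E\mathbb E'e^2\le0$.

Thus $\|x-x'\|=\|z-z'\|$ on the support. As $\nu$ is centered, some orthogonal map $O$ of $\mathbf R^k$ satisfies $Ox=z$ there. By our choice of alignment,

$$\|y\|_2\le\|Ox-z\|_2\to0$$

along the subsequence. Hence $\|\eta\|_1\to0$. By (13) and Lemma 6, $\|\eta\|_2\to0$, a contradiction. □

**Proof of Theorem 4.** Take $\tau$ from Lemma 7, and then $\theta\le\min(\tau,\kappa/4)$ from Lemma 8. We obtain $\|\eta\|_2\le\varepsilon/\tau$, which proves assertion 2. Assertion 1 is the case $\varepsilon=0$. □

**Proof of Theorem 5.** We use the matrix Bernstein inequality [17, Theorem 1.4]. If $X_a$ are independent centered symmetric $N\times N$ matrices with $\|X_a\|\le R$ and $\|\sum\mathbb EX_a^2\|\le\sigma^2$, then

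$$\operatorname{Prob}\Big(\Big\|\sum X_a\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

Let $\theta\le1$ be given by Theorem 4 for $\kappa=\lambda/2$. Since $n\ge2$ and $n\ge m\ge C\log n$, a large $C$ ensures $1/n\le\min(\theta/2,\lambda/8)$.

The matrix $W-\mathbb EW$ is a sum over pairs, with $R=\sigma^2=1/m$. Moreover $\|\mathbb EW-\frac1n\mathbf 1\mathbf 1^T\|=1/n$. So (a) fails with probability at most $2ne^{-\theta^2m/12}$.

For fixed $i$, the expectation of $\sum_jW_{ij}\hat z_j\hat z_j^T$ is within $2/n$ of $\operatorname{diag}(1,\overline{zz^T})\succeq\lambda I$. Here we may take $R=2/m$ and $\sigma^2=4/m$. The deviation from the expectation exceeds $\lambda/4$ with probability at most $2ke^{-\lambda^2m/144}$. Otherwise both parts of (b) hold at $i$, since $\sum_jW_{ij}$ is the first diagonal entry of this matrix. A union bound concludes the proof when $C$ is large. □

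**Proof of Theorem 6.** Put $\varepsilon=c/n$ with $c\le\theta$. The degrees are at most $2m$, so for every family $v$, with its Euclidean norm,

$$\sum_{ij\in S}\|v_i-v_j\|^2\le4m\|v\|^2,\qquad\|v_i-v_j\|^2\le2\|v\|^2.\tag{15}$$

We begin with assertion 2. A zero of $f_\ell$ is a global minimum of $F$ in $(\mathbf R^k)^n$. By Theorem 4 it is congruent to $z$, which identifies $V$.

By (b), $z$ affinely spans $\mathbf R^\ell$, so affinely spanning configurations are dense. At each of them, the infinitesimal isometries form a subspace of $\operatorname{Ker}Df_\ell$ of dimension $\ell(\ell+1)/2$. Hence $\operatorname{Rank}Df_\ell\le r=n\ell-\ell(\ell+1)/2$ everywhere.

At $z$, the orthogonal complement of this subspace consists of the $\Delta$ with $\overline\Delta=0$ and $\overline{z\Delta^T}$ symmetric. For these, Lemma 4 with $t_i=2\langle z_i,\Delta_i\rangle$ gives

$$\|Df_\ell(z)\Delta\|^2=\frac{nm}2\,[(L_{ij}+L_{ji})^2]\ge2\kappa m\|\Delta\|^2 .$$

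So the rank at $z$ is $r$, and $\|Df_\ell(z)^\dagger\|\le(2\kappa m)^{-1/2}$. By (15), $\|Df_\ell(z)\|\le8\sqrt m$ and $\|\frac12D^2f_\ell\|\le\sqrt{8m}$. As $f_\ell$ is quadratic and invariant under isometries,

$$\gamma_1(f_\ell,\xi)\le\frac2{\sqrt\kappa},\qquad K(Df_\ell(\xi))\le\frac6{\sqrt\kappa}\qquad(\xi\in V).$$

Theorem 1 therefore applies with a radius $R$ depending only on $\kappa$.

Let $x$ be $\varepsilon$-stable and aligned as above. By Theorem 4, $\|x-z\|^2\le Cn\varepsilon$. Regard configurations as $n\times k$ matrices. Since $z$ has rank $\ell$, the best rank $\ell$ approximation $x^\flat$ of $x$ satisfies $\|x^\flat-z\|\le2\|x-z\|$.

The squared distance between the orthogonal orbits of two such matrices $X,Z$ is $\|X\|_F^2+\|Z\|_F^2-2\|X^TZ\|_*$, where $\|\cdot\|_*$ is the nuclear norm. It does not change when zero columns are added. As $\tilde x$ is congruent to $x^\flat$, we get

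$$\operatorname{dist}(\tilde x,V)\le2\|x-z\|\le 2\sqrt{Cc}\le R$$

when $c$ is small. This proves assertion 2.

For assertion 1 we use [11, Theorem 1] in the following form. Let $F\ge0$ have initial value $F_0$. Suppose that $D^2F$ is $M$-Lipschitz on a closed convex set whose interior contains $\{F\le F_0\}$. Then for every $\omega>0$, within $O(1+\sqrt M\,F_0\,\omega^{-3/2})$ steps, some iterate satisfies $\|\nabla F\|\le\omega$ and $D^2F\succeq-\sqrt{M\omega}\,I$.

Here $F_0\le16|S|\le\min(16nm,8n^2)$. So $\{F\le F_0\}$ lies in the interior of the convex set defined by $\|x_i-x_j\|\le3\sqrt n$ for $ij\in S$. On this set, by (15),

$$|D^3F(v,v,v)|\le24\sum_{ij\in S}\|x_i-x_j\|\,\|v_i-v_j\|^3\le420\,m\sqrt n\,\|v\|^3 .$$

The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal, so $D^2F$ is $M$-Lipschitz there. Take $\omega=m^2\varepsilon^2/M$. The resulting iterate is $\varepsilon$-stable, and the number of steps is

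$$O\Big(1+\frac{M^2F_0}{m^3\varepsilon^3}\Big)=O(n^2\varepsilon^{-3})=O(n^5).\qquad\square$$

We remark that passing from complete graphs to expanders has a precedent in the synchronization of oscillators [1], where the unknowns lie on a circle. Here they are unbounded, and Lemmas 5 and 6 make up for the lack of compactness. Inequality (6) is the usual expander mixing estimate [7].
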